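# Optimal Agnostic PAC Learning under Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of VC dimension $d$ whose best hypothesis has error $\tau$ can be learned from $m$ examples with excess error $\Theta(\sqrt{\tau d/m}+d/m)$. We determine how this rate changes when an adversary, having seen the test point, may replace $k$ training examples. The answer was known for $\tau=0$ and, up to a logarithmic factor, for the worst value of $\tau$. We show that it is
$$\Theta\left(\sqrt{\frac{\tau kd}{m}}+\frac{kd}{m}\right)$$
for every $\tau$, every $1\le k\le m/d$, and every class with $d\ge2$. The upper bound holds with high probability, against an adversary who also sees the learner's random coins. Our learner does not know $\tau$ and makes $O((m/d)\ln m)$ calls to an ERM oracle per prediction. It runs ERM with random weights on the mistakes of a crude classifier, and lets that classifier overrule ERM at points that are nearly tied.

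## 1 Introduction

In agnostic PAC learning, a learner receives $m$ independent examples from an unknown distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. Its error is compared with $\tau$, the least error of a hypothesis in a class $\mathcal H$ of VC dimension $d$. Empirical risk minimization (ERM) is optimal in the worst case over $\tau$, but Hanneke, Larsen and Zhivotovskiy (2024) showed that it is suboptimal when $\tau$ is small. Asilis, Høgsgaard and Velegkas (2025) settled the regime $\tau=O(d/m)$ by combining two voting classifiers with a tie-breaker. Mathiasen, Qian and Zhivotovskiy (2026) then obtained the optimal bound at every $\tau$:
$$\tau+O\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}\right).\tag{1}$$

Asilis et al. also point out that they cannot show their learner to be stable: one altered example may change many voters, as well as the tie-breaker's training set. This raises the question of how much of (1) survives when a few examples are changed in the worst possible way.

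We study this question in the model of *instance-targeted poisoning*. Write $S'\approx_k S$ if the sequences $S'$ and $S$ have equal length and differ in at most $k$ positions. The **poisoned error** of a learner $\mathcal A$ with random coins $r$ is
$$\mathcal L^k_{\mathcal D}(\mathcal A,S)=\mathbb P_{(x,y)\sim\mathcal D,\;r}\big[\exists\,S'\approx_k S:\ \mathcal A_r(S')(x)\ne y\big].$$
The attack may depend on the training set, the test example and the coins. Even $k=1$ defeats ERM. For instance, let $\mathcal H$ be the singletons on $[0,1]$, let $x$ be uniform, and let every label be $-1$. Planting the example $(x,+1)$ makes ERM err at $x$.

Put $\eta=k/m$. Hanneke, Karbasi, Mahmoody, Mehalel and Moran (2022) proved that the optimal poisoned error is $\Theta(d\eta)$ when $\tau=0$, and obtained $O(\tau+d\eta)$ in general. Chornomaz, Koren, Moran and Waknine (2025) proved that the optimal excess error, in the worst case over $\tau$, is $\widetilde\Theta(\sqrt{d\eta})$. Their learner uses exponential weights over a finite cover of $\mathcal H$. Two problems remain.

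**Problem 1.1.** What is the optimal poisoned error as a function of $\tau,d,k$ and $m$, up to constant factors in the excess?

**Problem 1.2.** Can it be attained efficiently, given an ERM oracle?

We resolve both.

### 1.1 Overview of Main Results

**Theorem 1.3.** *There is a universal constant $C$ such that the following holds. For every class $\mathcal H$ of VC dimension $d\ge1$ and all integers $m\ge2$ and $k\ge1$, there is a learner $\mathcal A$ such that, for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$,*
$$\mathcal L^k_{\mathcal D}(\mathcal A,S)\le\tau+C\left(\sqrt{\frac{\tau(kd+\ln(1/\delta))}{m}}+\frac{kd+\ln(1/\delta)}{m}\right).$$
*The learner uses $d$ and $k$, but neither $\tau$ nor $\delta$. For each prediction it makes $O((m/d)\ln m)$ calls to an arbitrary ERM oracle, on sequences of expected length $O(m)$.*

**Theorem 1.4.** *Let $\mathcal H$ have VC dimension $d\ge2$, let $1\le k\le m/d$, and let $\tau\in[0,1/2]$. For every learner $\mathcal A$ there is a distribution $\mathcal D$, with best-in-class error $\tau_{\mathcal D}\le\tau$, such that*
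$$\mathbb E_{S\sim\mathcal D^m}\,\mathcal L^k_{\mathcal D}(\mathcal A,S)-\tau_{\mathcal D}\ \ge\ \frac1{100}\max\left\{\sqrt{\frac{\tau kd}{m}},\ \frac{kd}{m}\right\}.$$
*This holds even if the adversary only flips labels and cannot see the coins.*

Integrating Theorem 1.3 over $\delta$ gives an expected error that matches Theorem 1.4. Hence, at every error level, **an adversary with budget $k$ has the same effect on the optimal rate as dividing the sample size by $k$**. The terms involving $\delta$ are not multiplied by $k$, and they are needed even without poisoning (Devroye, Györfi and Lugosi, 1996).

Theorem 1.3 improves on earlier results in four ways.

- **Intermediate $\tau$.** The improvement is polynomial. At $\tau=\sqrt{d\eta}$, the two earlier bounds give excess error of order $\sqrt{d\eta}$ at best, while the optimal excess is $(d\eta)^{3/4}$.
- **Constant $\tau$.** The logarithmic gap closes, and the rate is $\Theta(\sqrt{d\eta})$.
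- **Efficiency.** The learner needs only an ERM oracle. The direct approach with such an oracle runs it on a random subsample of size $s$, and bounds the excess by $O(s\eta+\sqrt{d/s})$. This is of order $(d\eta)^{1/3}$ at best.
- **Constant $k$.** The optimal bound (1) holds even if a constant number of examples is replaced, separately for each test point.

Our approach develops the tie-breaking idea of Asilis et al. A poisoner can change the prediction of ERM only at points where the two labels fit the data almost equally well. We let a crude classifier decide these near-ties. A near-tie is then harmful only where the crude classifier is wrong, and random weights on that small set make near-ties rare there. The adversary's examples receive random weights too. We cancel their effect by giving the tie-breaker a vote that can exceed $1$ in magnitude.

### 1.2 Related Work

The closest results are those of Hanneke et al. (2022), Chornomaz et al. (2025) and Mathiasen et al. (2026), described above. Earlier defenses against targeted poisoning use partitions or subsamples of the data (Levine and Feizi, 2021; Gao, Karbasi and Mahmoody, 2021). Uniform stability (Bousquet and Elisseeff, 2002) is a stronger requirement than ours. It was studied for VC classes by Dwork and Feldman (2018) and Dagan and Feldman (2020). Montasser (2026) and Hanneke and Shaeiri (2026) use bagging to resist perturbations of the test point, with a clean training set.

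Several of our tools come from earlier work.

- Our tie-breaker is the majority-of-three rule of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024).
- Randomly perturbing an objective to avoid ties underlies the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987) and follow-the-perturbed-leader (Kalai and Vempala, 2005). Perturbations supported on sample points are used by Block et al. (2022) and Haghtalab et al. (2022).
- Truncating an averaged vote to obtain a bound depending on $\tau$ appears in Hanneke and Shaeiri (2026).
- We pass from leave-one-out bounds to high probability by the prefix argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023), in the agnostic form used by Mathiasen et al. and by Hanneke and Shaeiri.
- Rounding with one shared random threshold, and proving the lower bound through biased coins, follow Chornomaz et al.

The new ingredients are the placement of the perturbation on the tie-breaker's mistakes and the weighted vote (3).

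## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. For a sequence $S=(z_j)_{j\in[n]}$ of examples $z_j=(x_j,y_j)$, we write $S[1:t]$ for its first $t$ entries and $S^{-i}$ for $S$ with entry $i$ removed. We set $\operatorname{sign}(0)=0$. The letter $C$ denotes a universal constant whose value may change between occurrences. We make no attempt to optimize constants.

**Learning theory.** Define
$$\ell_j(h)=\mathbb 1[h(x_j)\ne y_j],\qquad K(S)=\min_{h\in\mathcal H}\sum_j\ell_j(h).$$
An ERM oracle is a fixed map that sends each finite sequence $S$, including the empty one, to a hypothesis attaining $K(S)$. We extend the 0-1 loss to real predictions by
$$\ell(a,y)=\frac{1-ay}{2}.$$
This is affine in $a$, and negative when $ay>1$. We assume that some $h^\star\in\mathcal H$ has error $\tau$, and we make the usual measurability assumptions.

**Margins.** Given integer weights $\omega_j$, possibly negative, let $Q(h)=\sum_j\omega_j\ell_j(h)$. The *margin* of $Q$ at $x$ is
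$$F(x)=\min_{h\in\mathcal H:\,h(x)=-1}Q(h)-\min_{h\in\mathcal H:\,h(x)=+1}Q(h),$$
with $\min\emptyset=+\infty$. The margin is infinite exactly when all of $\mathcal H$ agrees at $x$. We use two properties.

- **(M1)** If $F(x)\ne0$, every minimizer of $Q$ predicts $\operatorname{sign}F(x)$ at $x$.
- **(M2)** Adding an example of weight $\omega$ changes a finite margin by at most $|\omega|$. Indeed, both minima move by an amount between $0$ and $\omega$.

Two ERM calls compute $F(x)$. Represent a positive weight by copies of $(x_j,y_j)$, and a negative weight by copies of $(x_j,-y_j)$. The number of mistakes then equals $Q$ up to an additive constant. To force $h(x)=b$, append $1+\sum_j|\omega_j|$ copies of $(x,b)$. If the oracle's answer violates this constraint, then no hypothesis satisfies it.

## 3 Proof Sketch

This section motivates and defines the learner. Complete proofs are in the appendices. We assume $kd\le m$, since otherwise Theorem 1.3 is trivial.

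Fix a sequence $S$ and put $K=K(S)$. We treat each $z_i$ in turn as the test example and let the adversary poison $S^{-i}$. Our goal is to bound the expected number of successful attacks by
$$K+O\big(\sqrt{kdK}+kd\big).\tag{2}$$

### 3.1 First Approach: A Hard Tie-break

Suppose we have a classifier $g$ whose set $M\subseteq[n]$ of mistakes on $S$ has size $O(K+kd)$. Consider the rule that follows ERM when $|F(x)|$ exceeds a suitable multiple of $k$, and follows $g$ otherwise. By (M2), an attack on $z_i$ can then succeed in only two cases:

1. ERM on all of $S$ errs on $z_i$.
2. The margin at $x_i$ is $O(k)$, and $i\in M$.

The first case contributes $K$. To control the second, add weights $\pm k$, with random signs, to a random $1/k$ fraction of $M$. This raises the training error of ERM by $O(\sqrt{kd|M|})$. At a perturbed point with small margin, ERM tends to follow the random sign. A VC class has correlation only $O(\sqrt{d|M|/k})$ with these signs, so we expect only $O(\sqrt{kd|M|})$ points of $M$ to have small margin. Both quantities agree with (2).

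The difficulty is that poisoned examples also receive random weights. Their total weight is $O(k)$ on average, but it can exceed any fixed multiple of $k$ with constant probability. When it does, the adversary can win at near-ties outside $M$, and these may include almost every point. Raising the threshold makes this unlikely, but increases the count in the second case by more than a constant factor.

### 3.2 Improved Approach: A Weighted Tie-break

We replace the threshold by the real-valued vote
$$v(x)=\operatorname{sign}F(x)+2\Gamma\,\phi(F(x))\,g(x),\qquad \phi(t)=(1+|t|/k)^{-3},\tag{3}$$
where $\Gamma$ is a large constant and $\phi(\pm\infty)=0$. The perturbations are independent copies of
$$\xi=k\varepsilon Z,\qquad \mathbb P[Z\ge q]=\frac1{kq^3}\quad(q=1,2,\dots).\tag{4}$$
Here $Z$ is a nonnegative integer and $\varepsilon$ is an independent uniform sign.

Because the tail is polynomial, the combined weight of $k$ poisoned examples overturns a margin $t$ with probability $O(\phi(t))$. Where $g$ is right, its vote lowers the expected loss by $\Omega(\Gamma\phi(t))$, which cancels the attack. Where $g$ is wrong, the extra loss is $O(\phi(t))$, and the correlation argument bounds the total.

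It remains to protect $g$ itself. We train it on a subsample so small that it contains a poisoned example with probability only $O(kd/(K+kd))$. We then average many votes and round averages close to $\pm1$ to certainty. This absorbs the few voters whose tie-breaker was poisoned.

We now define the learner. Fix the constants
$$c=13000,\qquad\Gamma=c^2,\qquad W=1+2\Gamma,\qquad A=500W,$$
and set
$$R(S)=K(S)+Akd,\qquad\theta(S)=\frac18\sqrt{\frac{Akd}{R(S)}},\qquad B=\Big\lceil2048\,W^2\,\frac md\ln m\Big\rceil.$$
Note that $\theta(S)\le1/8$.

**A voter, on input $S$.**

1. Draw $u$ uniformly from $[0,1]$ and put $\rho=d\,e^{-\lceil u+\ln R(S)\rceil}$.
2. Form three subsamples of $S$. Position $j$ belongs to subsample $a$ if $u_{a,j}\le\rho$, where the $u_{a,j}$ are independent and uniform on $[0,1]$. Let $g$ be the majority vote of the three ERMs on these subsamples.
3. Draw $\xi_j$ from (4) for every position $j$. Put $\omega_j=1+\xi_j$ if $g(x_j)\ne y_j$, and $\omega_j=1$ otherwise.
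4. Return the function $v$ in (3), where $F$ is the margin for these weights.

**The base learner $\mathcal B$, on input $S$.** Let $b$ be the average of $B$ independent voters, and draw $U$ uniformly from $[-1,1]$. Predict $+1$ at $x$ if $b(x)\ge(1-2\theta(S))U$, and $-1$ otherwise.

**The final learner $\mathcal A$, on input $S$ of length $m$.** Draw $n$ uniformly from $T=\{\lfloor m/2\rfloor+1,\dots,m\}$. Run $\mathcal B$ on a uniformly random reordering of $S[1:n-1]$.

Training uses $1+3B$ oracle calls, and each prediction uses $2B$ more. Since $\mathbb E|\xi|\le2$, every call has expected length $O(m)$. This proves the efficiency claim of Theorem 1.3.

## 4 Conclusion

We have determined the optimal rate of agnostic learning under targeted poisoning at every error level, and attained it with an ERM oracle. Our guarantee bounds the error under attack. It does not say that every prediction changes little, so it does not give uniform stability. We leave open whether a learner whose prediction probabilities change by at most $\gamma$ per replaced example can achieve excess error $O(\sqrt{\tau d/m}+d/(\gamma m))$. It would also be useful to remove the oracle calls made at prediction time.

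## Appendix A. Preliminaries for the Proofs

The VC dimension enters the upper bound only through the following standard inequality.

**Lemma A.1.** *There is a universal constant $c_0$ such that, for every fixed $S$ and all independent mean-zero random variables $\zeta_j$ of finite variance,*
$$\mathbb E\sup_{h\in\mathcal H}\sum_j\zeta_j\ell_j(h)\le c_0\sqrt{d\sum_j\mathbb E\zeta_j^2}.$$

To obtain this form, symmetrize and condition on $\zeta$. Then apply Dudley's entropy bound with the VC covering estimate for the probability measure proportional to $\zeta_j^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). This gives $C\sqrt d\,\|\zeta\|_2$, and Jensen's inequality finishes the argument.

**Lemma A.2.** *Let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration, and let $\mu_j$ be the conditional mean of $X_j$ given the past. For $\alpha\in(0,1]$, each of the following holds with probability at least $1-\delta$:*
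$$\sum_jX_j\le(1+\alpha)\sum_j\mu_j+\frac{\ln(1/\delta)}\alpha,\qquad(1-\alpha)\sum_j\mu_j\le\sum_jX_j+\frac{\ln(1/\delta)}\alpha.$$

*Proof.* For $|s|\le1$, the conditional mean of $e^{sX_j}$ is at most $\exp((e^s-1)\mu_j)\le\exp((s+s^2)\mu_j)$. Hence $\exp\big(\sum_j(sX_j-(s+s^2)\mu_j)\big)$ has mean at most $1$. Apply Markov's inequality with $s=\pm\alpha$. ∎

The perturbation (4) is symmetric and satisfies
$$\mathbb E|\xi|=\sum_{q\ge1}q^{-3}\le2,\qquad\mathbb E\xi^2=k\sum_{q\ge1}(2q-1)q^{-3}\le3k.$$
The next lemma is the reason for choosing a polynomial tail.

**Lemma A.3.** *Let $|J|\le2k$ and $\Lambda=\sum_{j\in J}(1+|\xi_j|)$. For every real $t$:*

1. $\mathbb P[\Lambda\ge|t|]\le c\,\phi(t)$;
2. $\mathbb E\inf_{|a|\le\Lambda}\phi(t+a)\ge\phi(t)/c$;
3. $\mathbb E\sup_{|a|\le\Lambda}\phi(t+a)\le c\,\phi(t)$.

*Proof.* We prove part 1 with $1500$ in place of $c$. Put $s=|t|/k$. If $s\le4$, then $\phi(t)\ge1/125$ and the claim is trivial.

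Suppose $s>4$. Then $\Lambda\ge|t|$ implies $\sum_{j\in J}Z_j\ge s-2\ge s/2$. Let $N$ be the number of nonzero terms in this sum. One of them must be at least $s/(2N)$. Conditionally on which terms are nonzero, each is at least $a>0$ with probability at most $a^{-3}$. A union bound gives
$$\mathbb P[\Lambda\ge|t|]\le8\,\mathbb E[N^4]/s^3.$$
The variable $N$ is binomial with mean at most $2$, so its $p$th factorial moment is at most $2^p$. Thus $\mathbb EN^4\le16+6\cdot8+7\cdot4+2=94$. The probability is therefore at most $752/s^3\le752\,(5/4)^3\phi(t)\le1500\,\phi(t)$.

For part 2, we have $\phi(t+a)\ge\phi(t)\phi(a)\ge\phi(t)\phi(\Lambda)$ whenever $|a|\le\Lambda$. The function $\phi$ is convex and decreasing on $[0,\infty)$, and $\mathbb E\Lambda\le6k$. Hence $\mathbb E\phi(\Lambda)\ge7^{-3}$.

For part 3, if $\Lambda<|t|/2$, the supremum is at most $\phi(t/2)\le8\phi(t)$. Otherwise it is at most $1$, and this case has probability at most $1500\,\phi(t/2)\le12000\,\phi(t)$. ∎

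## Appendix B. Analysis of a Single Voter

In the first two lemmas, we fix a sequence $S$ of length $n$ and a classifier $g:\mathcal X\to\{\pm1\}$. Only $\xi_1,\dots,\xi_n$ are random. Put
$$M=\{j:g(x_j)\ne y_j\},\qquad\omega_j=1+\xi_j\mathbb 1[j\in M],\qquad Q=\sum_{j\in[n]}\omega_j\ell_j.$$
Let $\hat h$ minimize $Q$ over $\mathcal H$, with ties broken by a fixed rule. Let $F$ be the margin of $Q$, and let $F^{-i}$ be the margin of $Q-\omega_i\ell_i$.

For $i\in[n]$ and $I\subseteq[n]\setminus\{i\}$, let $\mathcal S(i,I)$ be the set of sequences indexed by $[n]\setminus\{i\}$ that agree with $S$ outside $I$. For such a sequence $S'$, let $v^g_{S'}$ be the result of steps 3 and 4 of the voter, run with the fixed classifier $g$ and the variables $(\xi_j)_{j\ne i}$.

The first lemma compares the attacked vote with $\hat h$, which is trained on clean data that include the test example.

**Lemma B.1.** *If $|I|\le k$, then*
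$$\mathbb E\sup_{S'\in\mathcal S(i,I)}\ell\big(v^g_{S'}(x_i),y_i\big)\le\mathbb E\,\ell_i(\hat h)+c^2(1+\Gamma)\,\mathbb 1[i\in M]\;\mathbb E\,\phi\big(F^{-i}(x_i)\big).$$

*Proof.* If all hypotheses agree at $x_i$, then every vote at $x_i$ equals $\hat h(x_i)$, and the claim holds. We may therefore assume that all margins at $x_i$ are finite.

Let $J=I\cup\{i\}$, so $|J|\le2k$. Condition on $(\xi_j)_{j\notin J}$. This fixes the margin $t$ of $\sum_{j\notin J}\omega_j\ell_j$ at $x_i$, and leaves the distribution of $\Lambda=\sum_{j\in J}(1+|\xi_j|)$ unchanged.

For $S'\in\mathcal S(i,I)$, let $F'$ be the margin used by $v^g_{S'}$. Whatever example occupies position $j$, its weight has absolute value at most $1+|\xi_j|$. By (M2), each of $F'(x_i)$, $F(x_i)$ and $F^{-i}(x_i)$ lies within $\Lambda$ of $t$. In particular, if $\Lambda<|t|$, then (M1) gives
$$\operatorname{sign}F'(x_i)=\operatorname{sign}F(x_i)=\hat h(x_i).$$
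It follows from (3) that, for every $S'$,
$$\ell\big(v^g_{S'}(x_i),y_i\big)\le\ell_i(\hat h)+\mathbb 1[\Lambda\ge|t|]-\Gamma\,y_ig(x_i)\,\phi(F'(x_i)).$$

Take the supremum over $S'$, and then the conditional expectation.

If $i\notin M$, then $y_ig(x_i)=1$. By parts 1 and 2 of Lemma A.3, the last two terms contribute at most $c\phi(t)-\Gamma\phi(t)/c=0$.

If $i\in M$, then by parts 1 and 3 they contribute at most $c(1+\Gamma)\phi(t)$. Part 2 bounds $\phi(t)$ by $c$ times the conditional mean of $\phi(F^{-i}(x_i))$.

Averaging over $(\xi_j)_{j\notin J}$ proves the lemma. ∎

Next we bound the sums of the two terms in Lemma B.1.

**Lemma B.2.** *We have*
$$\sum_{i\in[n]}\mathbb E\,\ell_i(\hat h)\le K(S)+c_0\sqrt{3kd|M|},\qquad\sum_{i\in M}\mathbb E\,\phi\big(F^{-i}(x_i)\big)\le16c_0\sqrt{kd|M|}.$$

*Proof.* Let $h_0$ attain $K(S)$. Since $Q(\hat h)\le Q(h_0)$,
$$\sum_i\ell_i(\hat h)\le K(S)+\sum_{i\in M}\xi_i\ell_i(h_0)+\sum_{i\in M}(-\xi_i)\ell_i(\hat h).$$
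The first sum on the right has mean zero. Lemma A.1 bounds the mean of the second by $c_0\sqrt{3kd|M|}$. This proves the first inequality.

For the second, put $\zeta_i=-\operatorname{sign}\xi_i$. These variables are independent, with mean zero and variance $1/k$. Fix $i\in M$ and condition on $(\xi_j)_{j\ne i}$, which fixes $G=y_iF^{-i}(x_i)$. We claim that
$$\mathbb E\big[\zeta_i\ell_i(\hat h)\mid(\xi_j)_{j\ne i}\big]\ge\frac{\phi(G)}{16k}.\tag{5}$$
If $G$ is infinite, both sides are zero. Otherwise,
$$y_iF(x_i)=G+1+k\varepsilon_iZ_i.$$
Fix a value $Z_i\ge1$ and compare the two signs $\varepsilon_i$.

- If $\hat h$ errs on $z_i$ when $\varepsilon_i=+1$, then $G+1+kZ_i\le0$. Thus $G+1-kZ_i<0$, and $\hat h$ also errs when $\varepsilon_i=-1$. So the average of $\zeta_i\ell_i(\hat h)$ over $\varepsilon_i$ is always nonnegative.
- If $kZ_i>|G|+1$, then $\hat h$ errs exactly when $\varepsilon_i=-1$. The average is then $1/2$.

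The least integer $q$ with $kq>|G|+1$ satisfies $q\le2(1+|G|/k)$. Therefore
$$\mathbb P[kZ_i>|G|+1]=\frac1{kq^3}\ge\frac{\phi(G)}{8k},$$
which proves (5). Summing over $M$ and applying Lemma A.1 gives
$$\frac1{16k}\sum_{i\in M}\mathbb E\,\phi\big(F^{-i}(x_i)\big)\le\mathbb E\sum_{i\in M}\zeta_i\ell_i(\hat h)\le c_0\sqrt{d|M|/k}.\qquad∎$$

Finally, we bound the number of mistakes of the random tie-breaker.

**Lemma B.3.** *If $g$ is produced by steps 1 and 2 of the voter on $S$, then $\mathbb E|M|\le C\,R(S)$.*

*Proof.* Condition on $\rho$, which satisfies $d/(e^2R(S))\le\rho\le d/R(S)\le1$. Let $h_1$ be the first of the three ERMs, and let $\chi_j$ indicate that position $j$ belongs to its subsample. Put $q_j=\mathbb E\,\ell_j(h_1)$ and $\sigma=\sum_jq_j^2$.

Comparing $h_1$ with a hypothesis attaining $K(S)$ gives $\mathbb E\sum_j\chi_j\ell_j(h_1)\le\rho K(S)$. The numbers $q_j$ are deterministic and lie in $[0,1]$, so Lemma A.1 yields
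$$\rho\sigma=\mathbb E\sum_j\chi_jq_j\ell_j(h_1)+\mathbb E\sum_j(\rho-\chi_j)q_j\ell_j(h_1)\le\rho K(S)+c_0\sqrt{d\rho\sigma}.$$
The last term is at most $(\rho\sigma+c_0^2d)/2$. Hence $\sigma\le2K(S)+c_0^2d/\rho\le C\,R(S)$.

The three ERMs are independent given $\rho$, so their majority errs on $z_j$ with probability at most $3q_j^2$. Summing over $j$ proves the lemma. ∎

## Appendix C. From a Single Voter to the Final Learner

For a sequence $S$ and an example $z=(x,y)$, define
$$\lambda(S,z)=\mathbb P_r\big[\exists\,S'\approx_kS:\ \mathcal B_r(S')(x)\ne y\big].$$
The following theorem is the precise form of (2).

**Theorem C.1.** *For every sequence $S$ of length $2\le n\le m$,*
$$\sum_{i=1}^n\lambda(S^{-i},z_i)\le K(S)+C\big(\sqrt{kd\,K(S)}+kd\big).$$

We first deduce the main theorem from it.

*Proof of Theorem 1.3.* Let $\bar\lambda(S,z)$ be the average of $\lambda$ over all reorderings of its first argument. Removing a given element from a uniformly random ordering leaves a uniformly random ordering of the others. Thus Theorem C.1 also holds for $\bar\lambda$.

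Let $S=(z_1,\dots,z_m)\sim\mathcal D^m$. For $n\in T$, define
$$X_n=\bar\lambda(S[1:n-1],z_n),\qquad P_n=\mathbb E[X_n\mid z_1,\dots,z_{n-1}],$$
$$N_n=\frac1n\sum_{i\le n}\bar\lambda\big(S[1:n]^{-i},z_i\big).$$
An attack on $S$ changes at most $k$ entries of any prefix, so
$$\mathcal L^k_{\mathcal D}(\mathcal A,S)\le\frac1{|T|}\sum_{n\in T}P_n.$$

Let $\mathcal G_n$ be the $\sigma$-field generated by the multiset $\{z_1,\dots,z_n\}$ and by $z_{n+1},\dots,z_m$. These $\sigma$-fields increase as $n$ decreases. By symmetry of $\bar\lambda$, the variable $X_n$ is $\mathcal G_{n-1}$-measurable. By exchangeability, $\mathbb E[X_n\mid\mathcal G_n]=N_n$.

Also put $\beta_j=\sum_{n\in T,\,n\ge j}1/n$. Then $\beta_j\le\sum_{n\in T}1/n\le1$ and $\sum_j\beta_j=|T|$.

Fix $\alpha\in(0,1/2]$ and let $L=\ln(3/\delta)$. Apply Lemma A.2 three times: to $(X_n)$ in increasing order, to $(X_n)$ in decreasing order, and to the independent variables $\beta_j\ell_j(h^\star)$. With probability at least $1-\delta$,
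$$(1-\alpha)\sum_nP_n\le\sum_nX_n+\frac L\alpha,\qquad\sum_nX_n\le(1+\alpha)\sum_nN_n+\frac L\alpha,$$
$$\sum_j\beta_j\ell_j(h^\star)\le(1+\alpha)|T|\tau+\frac L\alpha.$$

Theorem C.1 and the AM-GM inequality give $nN_n\le(1+\alpha)K(S[1:n])+Ckd/\alpha$. Since $K(S[1:n])\le\sum_{j\le n}\ell_j(h^\star)$, it follows that
$$\sum_nN_n\le(1+\alpha)\sum_j\beta_j\ell_j(h^\star)+\frac{Ckd}\alpha.$$
Combine these inequalities, using $|T|\ge m/2$ and $(1+\alpha)^3/(1-\alpha)\le1+12\alpha$. With $\Delta=(kd+L)/m$, we obtain
$$\mathcal L^k_{\mathcal D}(\mathcal A,S)\le(1+12\alpha)\tau+\frac{C\Delta}\alpha.$$
Choosing $\alpha=\min\{1/2,\sqrt{\Delta/\tau}\}$, with $\alpha=1/2$ if $\tau=0$, proves the theorem. The parameter $\alpha$ is used only in the analysis. ∎

*Proof of Theorem C.1.* Write $K,R,\theta$ for $K(S),R(S),\theta(S)$. For each voter, attach the coins $u_{a,j}$ and $\xi_j$ to the positions $j\in[n]$. A run on a sequence indexed by $[n]\setminus\{i\}$ uses the coins of those positions.

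If $S'\approx_kS^{-i}$, then $|K(S')-K|\le k+1\le2k$. Since $R\ge4k$, we have $R/2\le R(S')\le2R$, and hence
$$|\ln R(S')-\ln R|\le\frac{4k}R,\qquad\frac\theta2\le\theta(S')\le2\theta.\tag{6}$$

Let $g$ be the tie-breaker that a voter would produce on the full clean sequence $S$. It is independent of $\xi$. Let $a_i\ge0$ be the right-hand side of Lemma B.1, averaged over $g$. By Lemmas B.2 and B.3 and Jensen's inequality,
$$\sum_ia_i\le K+C\sqrt{kdR}.\tag{7}$$

**One voter and one set of poisoned positions.** Fix $i$ and a set $I\subseteq[n]\setminus\{i\}$ of size $\min\{k,n-1\}$. Let $v_{S'}$ be the voter's actual output on $S'$, and define
$$Y_I=\sup_{S'\in\mathcal S(i,I)}\ell(v_{S'}(x_i),y_i).$$
Consider two bad events.

- Some integer lies within $4k/R$ of $u+\ln R$. This has probability at most $8k/R$.
- One of the three subsamples of $S$ contains a position in $I\cup\{i\}$. Since $\rho\le d/R$, this has probability at most $6kd/R$.

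Suppose neither occurs. By (6), every $S'\in\mathcal S(i,I)$ gives the same $\rho$ as $S$. It therefore gives the same three subsamples and the same tie-breaker, so $v_{S'}=v^g_{S'}$.

The loss of any vote lies in $[-\Gamma,1+\Gamma]$, an interval of length $W$. Lemma B.1 now gives
$$\mathbb EY_I\le a_i+\frac{14Wkd}R\le a_i+\frac\theta4.$$
The last step uses $Akd/R\le\sqrt{Akd/R}=8\theta$ and $A=500W$.

**All voters and all sets of positions.** Since $K\le m$ and $kd\le m$, we have $R\le2Am$. Thus $\theta^2\ge kd/(128m)$. By Hoeffding's inequality, the average of $Y_I$ over the $B$ voters exceeds $a_i+\theta/2$ with probability at most
$$\exp\left(-\frac{B\theta^2}{8W^2}\right)\le m^{-2k}.$$
There are at most $m^k$ sets $I$, and every $S'\approx_kS^{-i}$ belongs to some $\mathcal S(i,I)$. Let $b_{S'}$ be the average vote on $S'$. Because $\ell$ is affine, with probability at least $1-1/m$,
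$$\ell(b_{S'}(x_i),y_i)\le a_i+\frac\theta2\qquad\text{for all }S'\approx_kS^{-i}.\tag{8}$$

**Rounding.** The variable $V=(1-y_iU)/2$ is uniform on $[0,1]$ and independent of the voters. If $\mathcal B$ errs on $z_i$ when given $S'$, then $y_ib_{S'}(x_i)\le(1-2\theta(S'))\,y_iU$. This rearranges to
$$V\le\frac{\ell(b_{S'}(x_i),y_i)-\theta(S')}{1-2\theta(S')}.$$
On the event (8), the bounds in (6) show that the right-hand side is at most $a_i/(1-4\theta)\le(1+8\theta)a_i$, for all $S'$ simultaneously. Therefore
$$\lambda(S^{-i},z_i)\le(1+8\theta)a_i+\frac1m.$$
Sum over $i$ and apply (7). Since $8\theta\le1$ and $8\theta K\le\sqrt{AkdR}$, the sum is at most $K+C\sqrt{kdR}$. Substituting $R=K+Akd$ completes the proof. ∎

## Appendix D. Matching Lower Bound

*Proof of Theorem 1.4.* Let $x_0,\dots,x_{d-1}$ be shattered by $\mathcal H$. Given $\mu\le1/(d-1)$ and $s\in[-1/2,1/2]^{d-1}$, define $\mathcal D_s$ as follows. Each $x_j$ with $j\ge1$ has mass $\mu$, and has label $+1$ with probability $1/2+s_j$. The remaining mass is on $(x_0,+1)$. By shattering, $\mathcal H$ contains a Bayes classifier for $\mathcal D_s$.

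Fix $j\ge1$. Let $p(S)$ be the probability, over the learner's coins, of predicting $+1$ at $x_j$. Let $p^+(S)$ and $p^-(S)$ be the largest and smallest values of $p$ obtainable by flipping at most $k$ labels of $S$. Put
$$e_j=\Big(\frac12+s_j\Big)(1-p^-(S))+\Big(\frac12-s_j\Big)p^+(S)-\Big(\frac12-|s_j|\Big).$$
Then $e_j\ge0$. An adversary who only flips labels and does not see the coins forces excess error at least $\mu\sum_{j\ge1}e_j$.

We draw the $s_j$ independently from a prior and bound each $\mathbb Ee_j$ from below. Some fixed $s$ then has excess error at least the average. To compare different values of $s_j$, give each occurrence of $x_j$ an independent uniform variable on $[0,1]$, and label it $+1$ when that variable is at most $1/2+s_j$. The rest of the sample is held fixed.

**The term $kd/m$.** Take $\mu=k/(2m)$ and let $s_j$ be uniform on $\{\pm1/2\}$. Every such $\mathcal D_s$ is realizable.

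By Markov's inequality, $x_j$ occurs at most $k$ times with probability at least $1/2$. On this event, the samples $S^+$ and $S^-$ for the two values of $s_j$ differ in at most $k$ labels. The corresponding values of $e_j$ are then at least $1-p(S^+)$ and $p(S^+)$, so they sum to at least $1$. Hence $\mathbb Ee_j\ge1/4$, and the average excess error is at least
$$\frac{(d-1)\mu}4\ge\frac{kd}{16m}.$$
This proves the theorem when $\tau\le kd/m$.

**The term $\sqrt{\tau kd/m}$.** Suppose $\tau>kd/m$, and put
$$\mu=\frac\tau d,\qquad a=\frac14\sqrt{\frac k{m\mu}}\le\frac14.$$
Every $\mathcal D_s$ now has best-in-class error at most $\tau$. For $|s_j|\le a$, expanding the definition of $e_j$ gives
$$e_j\ge\big(|s_j|+s_j-2s_jp(S)\big)+\frac14\big(p^+(S)-p^-(S)\big),\tag{9}$$
and both terms are nonnegative.

As $s_j$ increases from $-a$ to $a$, the sample passes through a sequence $S_0,\dots,S_N$, with one label flipped at each step. Here $\mathbb EN=2am\mu=k/(8a)$. Write $p_t=p(S_t)$ and $G=\mathbb E|p_N-p_0|\le1$. Our prior is the equal mixture of the following two distributions.

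*First component: $s_j$ is uniform on $\{\pm a\}$.* The first term of (9) gives
$$\mathbb Ee_j\ge a\,\mathbb E[1-p_N+p_0]\ge a(1-G).$$

*Second component: $s_j$ is uniform on $[-a,a]$.* Given $S_0,\dots,S_N$, the flips occur at the order statistics of $N$ independent uniform points of $[-a,a]$. The observed sample is therefore $S_t$ for a uniform $t\in\{0,\dots,N\}$.

Let $o_t$ be the maximum minus the minimum of $p_{t'}$ over $t'\in\{0,\dots,N\}$ with $|t'-t|\le k$. Then $o_t\le p^+(S_t)-p^-(S_t)$. Within any nonempty residue class modulo $k$, consecutive windows $[t-k,t+k]$ overlap, the first contains $0$, and the last contains $N$. So the values $o_t$ in that class sum to at least $|p_N-p_0|$. There are $\min\{k,N+1\}$ nonempty classes, and hence
$$\frac1{N+1}\sum_{t=0}^No_t\ge\min\Big\{1,\frac k{N+1}\Big\}\,|p_N-p_0|.$$
With probability at least $3/4$ we have $N\le k/(2a)$, and then $N+1\le k/a$. The second term of (9) therefore gives
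$$\mathbb Ee_j\ge\frac a4\Big(G-\frac14\Big).$$

Under the mixture,
$$\mathbb Ee_j\ge\frac a2(1-G)+\frac a8\Big(G-\frac14\Big)\ge\frac{3a}{32}.$$
The average excess error is at least
$$(d-1)\mu\cdot\frac{3a}{32}\ge\frac3{256}\sqrt{\frac{\tau kd}m}\ge\frac1{100}\sqrt{\frac{\tau kd}m}.\qquad∎$$
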